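\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\textbf{A Sharp Factor of Two between Differential Privacy\\ and Lipschitz Privacy under the $\ell_1$-Norm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz privacy bounds the log-likelihood ratio of two inputs by $\epsilon$ times their distance. It implies $\alpha\epsilon$-differential privacy for inputs at distance at most $\alpha$, and it was proposed as a slight strengthening of that notion. We determine what the strengthening costs for general queries on $\reals^n$. Doubling $\epsilon$ always suffices to make a differentially private mechanism Lipschitz private, while changing its probabilities by a factor of at most $e^{2\alpha\epsilon}$. Under the $\ell_1$-norm, we prove that doubling is necessary, however small $\alpha$ is. For every $\delta>0$, in sufficiently high dimension, there is a smooth nonlinear query with values in the Euclidean unit ball that differential privacy answers with worst-case mean-squared error $\delta$, while every $L\epsilon$-Lipschitz private mechanism has error at least $1-L/2-\delta$. For $1\le L\le 2$, this trade-off is optimal up to an additive $4\alpha\epsilon$. It also yields a sharp converse to group privacy for binary databases. Under the $\ell_2$-norm, in contrast, the factor two can be replaced by a factor that tends to one as $\alpha\epsilon\to0$, uniformly in the dimension.
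\end{abstract}

\section{Introduction}

Meter readings, positions and other sensor data are real vectors, and a service that publishes statistics of such data must say which changes of the data it conceals. One answer is to fix a radius $\alpha$, call two inputs adjacent if they are within that distance, and require differential privacy \cite{dmns,dworkroth}. This convention is used for signals \cite{leny} and, recently, for learned embeddings \cite{balldp}. Another answer is to bound the privacy loss by $\epsilon$ times the distance, at all distances \cite{chatzi}. The second requirement is a bound on a derivative, so it is much better suited to optimization. It is natural to expect that the two differ little when $\alpha$ is small.

Koufogiannis, Han and Pappas \cite{khp} call the second requirement \emph{Lipschitz privacy}. They observe that it implies the first, and they regard it as only slightly stronger. They then prove that Laplace-type noise is the Lipschitz private additive noise of least mean-squared error for the identity query. They do so under the $\ell_1$-norm, the $\ell_2$-norm, and a composite norm for several users, and they leave more general queries to future work. For the identity query, the evidence supports their view. Under ordinary differential privacy, staircase noise is optimal \cite{geng,kulesza}, but on the line its relative advantage over Laplace noise vanishes as $\alpha\epsilon\to0$ \cite{geng}. For a general query, the question is how much an optimal Lipschitz private mechanism can be improved by returning to ordinary differential privacy.

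The closest general result is the extension theorem of Borgs, Chayes, Smith and Zadik \cite{bcsz}. It states that an $\epsilon$-Lipschitz private mechanism on a subset of a metric space extends to a $2\epsilon$-Lipschitz private mechanism on the whole space; see \cite{qiu,liuqiu} for recent algorithmic work on such extensions. The same argument converts differential privacy into Lipschitz privacy at twice the level. As in the exponential mechanism \cite{mcsherry}, the factor two comes from a normalizing constant. In our setting this constant lies between $e^{-\alpha\epsilon}$ and $e^{\alpha\epsilon}$, and the original mechanism is already defined everywhere, so the factor looks like an artifact of the proof. In Banach space theory, large-scale control of a map need not give small-scale control \cite{naor}, but that result concerns other target spaces. We know of no earlier lower bound for the conversion that survives as $\alpha\to0$, and of no dimension-free improvement of the factor two.

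We show that the answer depends on the norm. Under the $\ell_1$-norm, the factor two is necessary for every $\alpha>0$ (Theorem~\ref{thm:l1}). At level $L\epsilon$ with $L<2$, the ratio of the two optimal worst-case mean-squared errors is unbounded over nonlinear queries in high dimension. For queries with values in the unit ball and $1\le L\le2$, the largest possible difference between these errors is $1-L/2$, up to $4\alpha\epsilon$ (Corollary~\ref{cor:exact}). Under the $\ell_2$-norm, a factor $1+o(1)$ suffices as $\alpha\epsilon\to0$, for all mechanisms and all dimensions at once (Theorem~\ref{thm:l2}).

Section~\ref{sec:overview} recalls the two privacy notions. Section~\ref{sec:conversion} gives conversions that hold for every norm. Section~\ref{sec:results} treats the $\ell_1$-norm, the $\ell_2$-norm and the composite norm. Section~\ref{sec:discussion} discusses limitations. Two lemmas are proved in the Appendix.

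\section{Overview of the Two Privacy Notions}\label{sec:overview}

The private data lie in $\mathcal U=\reals^n$ with a norm $\|\cdot\|$. A mechanism $Q$ assigns to each $u\in\mathcal U$ a probability measure $Qu$ on a measurable space $\mathcal Y$ of responses. An inequality between measures is required to hold on every measurable set.

\begin{definition}
Let $\epsilon,\alpha>0$. A mechanism $Q$ is \emph{$\epsilon$-private at radius $\alpha$} if
\[
Qu\le e^{\alpha\epsilon}\,Qu'\qquad\text{whenever }\|u-u'\|\le\alpha .
\]
This is ordinary $\tau$-differential privacy for the adjacency relation $\|u-u'\|\le\alpha$, where we write $\tau=\alpha\epsilon$ throughout.
\end{definition}

\begin{definition}[\cite{chatzi,khp}]
A mechanism $Q$ is \emph{$\epsilon$-Lipschitz private} if
\[
Qu\le e^{\epsilon\|u-u'\|}\,Qu'\qquad\text{for all }u,u'.
\]
\end{definition}

An $\epsilon$-Lipschitz private mechanism is $\epsilon$-private at every radius \cite[Proposition 3]{khp}. In the other direction, if $Q$ is $\epsilon$-private at radius $\alpha$, then cutting the segment from $u$ to $u'$ into $\lceil\|u-u'\|/\alpha\rceil$ pieces gives
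\begin{equation}\label{eq:chain}
Qu\le e^{\epsilon\|u-u'\|+\tau}\,Qu'\qquad\text{for all }u,u'.
\end{equation}
Our subject is the cost of removing the additive term $\tau$.

For a query $q:\mathcal U\to\reals^d$ and a mechanism with responses in $\reals^d$, the worst-case mean-squared error is
\[
\err(Q,q)=\sup_{u}\ \underset{Y\sim Qu}{\expe}\,\|Y-q(u)\|_2^2 .
\]
We use the same notation for other input sets. Let $\mathcal E_\alpha(q,\epsilon)$ be the infimum of this error over mechanisms that are $\epsilon$-private at radius $\alpha$. Let $\mathcal E_{\Lip}(q,\epsilon)$ be the infimum over $\epsilon$-Lipschitz private mechanisms. Mechanisms need not be additive or unbiased. The Euclidean unit ball of $\reals^d$ is denoted by $\ball^d$.

\begin{remark}
Rescaling the data replaces $(\epsilon,\alpha)$ by $(1,\tau)$. In all proofs we therefore take $\epsilon=1$ and $\alpha=\tau$.
\end{remark}

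\section{From Differential Privacy to a Lipschitz Constraint}\label{sec:conversion}

Call a function $\phi\ge0$ \emph{$L$-log-Lipschitz} if $\phi(u)\le e^{L\|u-u'\|}\phi(u')$ for all $u,u'$. Sums and integrals of such functions are again $L$-log-Lipschitz. The first step, as in \cite{bcsz}, is to apply McShane's formula \cite{mcshane} to the log-density of each response.

\begin{lemma}\label{lem:envelope}
Let $Q$ be $1$-private at radius $\tau$, and let $\nu$ be its value at the origin. There is a function $h(u,y)$, measurable in $y$ and $1$-Lipschitz in $u$, such that
\[
e^{-\tau}Qu\le e^{h(u,\cdot)}\nu\le e^{\tau}Qu\qquad\text{for all }u .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chain}, each $Qu$ has a density $e^{f(u,\cdot)}$ with respect to $\nu$, and we take $f(0,\cdot)=0$. For each fixed $u$ and almost every $y$,
\begin{equation}\label{eq:densities}
|f(u,y)-f(v,y)|\le\|u-v\|+\tau\qquad\text{for all }v\in\mathbb Q^n .
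\end{equation}
Put $h(u,y)=\sup_{v\in\mathbb Q^n}\{f(v,y)-\|u-v\|\}$. By \eqref{eq:densities} at $u=0$, outside a single null set of responses this function is finite, and hence $1$-Lipschitz. On that null set, redefine $h=0$. For any fixed $u$, inequality \eqref{eq:densities} gives $h\le f+\tau$ almost everywhere, and letting $v\to u$ gives $h\ge f-\tau$.
\end{proof}

Part (a) below is the argument of \cite{bcsz}. Part (b) normalizes only partly and sends the remaining probability to a fixed response.

\begin{proposition}\label{prop:upper}
Let $Q$ be $\epsilon$-private at radius $\alpha$ for any norm on $\reals^n$.
\begin{enumerate}
\item[(a)] There is a $2\epsilon$-Lipschitz private mechanism $Q'$ with $e^{-2\tau}Qu\le Q'u\le e^{2\tau}Qu$ for all $u$.
\item[(b)] Let $1\le L<2$ and $y_0\in\mathcal Y$. There is an $L\epsilon$-Lipschitz private mechanism $Q'$ such that each $Q'u$ is the sum of a point mass at $y_0$ and a measure $M_u$ with
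\[
\tfrac L2\,e^{-4\tau}\,Qu\le M_u\le\tfrac L2\,Qu .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The function $Z(u)=\int e^{h(u,y)}d\nu(y)$ is $1$-log-Lipschitz and takes values in $[e^{-\tau},e^\tau]$. The density $e^h/Z$ proves (a).

For (b), let $M_u$ have the $L$-log-Lipschitz density $\frac L2e^{-2\tau}Z(u)^{1-L}e^{h(u,\cdot)}$. The stated bounds on $M_u$ follow from Lemma~\ref{lem:envelope}. Its total mass is $S=\frac L2e^{-2\tau}Z^{2-L}\le\frac L2$. Viewing $S$ as a function of $Z\in[e^{-\tau},e^\tau]$, we have
\[
\left|\frac{d\ln(1-S)}{d\ln Z}\right|=\frac{(2-L)S}{1-S}\le L .
\]
So the mass $1-S$ placed at $y_0$ is also $L$-log-Lipschitz.
\end{proof}

\section{The Price of Lipschitz Privacy}\label{sec:results}

The mechanism in Proposition~\ref{prop:upper}(b) discards its answer with probability about $1-L/2$. We first show that under the $\ell_1$-norm nothing better is possible in general. We then show that under the $\ell_2$-norm the loss disappears as $\tau\to0$. The composite norm is handled by combining the two results.

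\subsection{General Queries under the $\ell_1$-norm}

\begin{theorem}\label{thm:l1}
For all $\epsilon,\alpha,\delta>0$, there are $n,d$ and a smooth, compactly supported query $q:\reals^n\to\ball^d$ such that, with respect to the $\ell_1$-norm on $\reals^n$,
\[
\mathcal E_\alpha(q,\epsilon)\le\delta
\qquad\text{and}\qquad
\mathcal E_{\Lip}(q,L\epsilon)\ge1-\frac L2-\delta\quad\text{for all }0\le L\le2 .
\]
\end{theorem}

The proof has two ingredients. The first is a separation on a finite graph, whose edges should be thought of as having a tiny length $\eta$. We identify graphs with their vertex sets when convenient.

\begin{lemma}\label{lem:graph}
Let $0<\eta\le\sigma\le1/100$. There are a finite connected graph $G$, a query $q_0:G\to\ball^d$, and a mechanism $Q_0$ on $G$ with the following properties. The measures $Q_0x$ all have the same finite support in $\ball^d$, and:
\begin{enumerate}
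\item[(i)] $\err(Q_0,q_0)\le3\sigma$.
\item[(ii)] $Q_0x\le e^{(1-4\sigma)\eta(\ell+1)}Q_0x'$ whenever $x,x'$ are joined by a walk of length $\ell$.
\item[(iii)] If $0\le L\le2$ and a mechanism $P$ on $G$ satisfies $Px\le e^{L\eta}Px'$ for all adjacent $x,x'$, then $\err(P,q_0)\ge1-L/2-14\sigma$.
\end{enumerate}
\end{lemma}

The vertices of $G$ are sparse histograms whose total takes two consecutive values, and $q_0$ reports the largest counts. Along a walk, additions and removals alternate. Skewed Laplace noise spends about $2\eta$ on an addition and almost nothing on a removal, which gives (ii). Related uses of one-sided noise and of monotonicity appear in \cite{onesided,durfee}. Part (iii) says that the budget cannot be averaged in this way if every edge must be protected separately.

Lemma~\ref{lem:graph} is not enough, because $Q_0$ must be extended to a whole normed space, and the extension theorem of \cite{bcsz} would give back the factor two. The second ingredient replaces $G$ by a cover that lies in $\ell_1$ and looks like a tree over long distances. A \emph{covering} $\pi:\Gamma\to G$ is a surjective graph homomorphism that is bijective on the edges at each vertex. The cover we use is due to Arzhantseva, Guentner and \v Spakula \cite{ags} and Ostrovskii \cite{ostrovskii}. The retraction onto it is a localized form of the injectivity of metric trees; see \cite{isbell}.

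\begin{lemma}\label{lem:cover}
Let $G$ be a finite connected graph, $R\ge1$ and $0<\sigma\le1$. There are an integer $n$, a graph $\Gamma\subseteq\{0,1\}^n$ whose edges have $\ell_1$-length one, a covering $\pi:\Gamma\to G$, and a Borel map
\[
r:\mathcal N\to\Gamma,\qquad\mathcal N=\Big\{w\in\reals^n:\ \min_{z\in\Gamma}\|w-z\|_1\le R\Big\},
\]
with the following properties. The map $r$ fixes every vertex of $\Gamma$. If $w,w'\in\mathcal N$ and $\|w-w'\|_1\le R$, then $r(w)$ and $r(w')$ are joined in $\Gamma$ by a path of length at most $(1+\sigma)\|w-w'\|_1+1$.
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Fix $0<\sigma\le1/100$ with $78\sigma+16\sqrt\sigma\le\delta$, and any
\begin{equation}\label{eq:eta}
0<\eta\le\min\{\sigma,\ \sigma\tau/2\}.
\end{equation}
Take $G,q_0,Q_0$ from Lemma~\ref{lem:graph}. Let $\kappa>0$ be the smallest probability that any $Q_0x$ gives to a point of the common support. Apply Lemma~\ref{lem:cover} with $R=2/(\kappa\sigma^2\eta)$.

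\emph{The mechanism.} Write an input as $u=\eta w$, and let $\rho(w)=\min_{z\in\Gamma}\|w-z\|_1$. Define two $(2/R)$-Lipschitz cutoffs,
\[
\chi=\min\{1,(2-2\rho/R)_+\},\qquad\psi=(1-2\rho/R)_+ .
\]
Both vanish outside $\mathcal N$, and $\chi=1$ wherever $\psi>0$. Fix a vertex $x_0\in G$, and put
\[
M_w=\chi(w)\,Q_0\big(\pi r(w)\big)+\big(1-\chi(w)\big)\,Q_0x_0,
\qquad
q_1(\eta w)=\psi(w)\,q_0\big(\pi r(w)\big),
\]
where terms with a zero coefficient are omitted. On input $\eta w$, the mechanism $Q$ draws $Y\sim M_w$. Independently, it adds Laplace noise of scale $\sigma$ to $\psi(w)$ and clips the sum to $[0,1]$, obtaining $W$. It releases $WY$.

\emph{Privacy.} Let $s=\|w-w'\|_1$. We claim that
\begin{equation}\label{eq:Mw}
M_w\le e^{(1-2\sigma)\eta s+2\eta}M_{w'} .
\end{equation}
Every point of the common support has probability at least $\kappa$ under every $M_w$. If $s>R$, the ratio is therefore at most $1/\kappa\le e^{\sigma\eta s}$, which suffices.

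Suppose that $s\le R$ and $w,w'\in\mathcal N$. By Lemmas~\ref{lem:graph}(ii) and~\ref{lem:cover}, replacing $r(w')$ by $r(w)$ in $M_{w'}$ multiplies probabilities by at most
\[
\exp\big((1-4\sigma)\eta\,[(1+\sigma)s+2]\big)\le e^{(1-3\sigma)\eta s+2\eta}.
\]
Then replacing $\chi(w')$ by $\chi(w)$ multiplies them by at most $1+2s/(R\kappa)\le e^{\sigma\eta s}$. If one of the points lies outside $\mathcal N$, its cutoff is zero and only the second replacement is needed. This proves \eqref{eq:Mw}.

The law of $W$ changes by a factor of at most $e^{2s/(R\sigma)}\le e^{\sigma\eta s}$. By independence and post-processing,
\begin{equation}\label{eq:global}
Qu\le e^{(1-\sigma)\|u-u'\|_1+2\eta}\,Qu'\qquad\text{for all }u,u'\in\reals^n .
\end{equation}
Since $2\eta\le\sigma\tau$, the mechanism $Q$ is $1$-private at radius $\tau$.

\emph{Accuracy.} We have $\|Y\|_2\le1$, so
\[
\|WY-q_1(\eta w)\|_2\le|W-\psi(w)|+\psi(w)\,\|Y-q_0(\pi r(w))\|_2 .
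\]
The first term has mean square at most $2\sigma^2$. If $\psi(w)>0$, then $Y\sim Q_0(\pi r(w))$, so the second has mean square at most $3\sigma$. Hence $\err(Q,q_1)\le4\sigma^2+6\sigma\le7\sigma$.

\emph{Lower bound.} Let $Q'$ be $L$-Lipschitz private. For $x\in G$, let $Px$ be the average of $Q'(\eta z)$ over $z\in\pi^{-1}(x)$. The edges of $\Gamma$ above an edge $\{x,x'\}$ of $G$ form a perfect matching between the two fibers. Thus $Px\le e^{L\eta}Px'$. Since $q_1(\eta z)=q_0(\pi z)$ for $z\in\Gamma$, Lemma~\ref{lem:graph}(iii) gives
\begin{equation}\label{eq:lower}
\err(Q',q_1)\ge\err(P,q_0)\ge1-L/2-14\sigma .
\end{equation}

\emph{Smoothing the query.} Let $q$ be the convolution of $q_1$ with a smooth probability density supported in the unit $\ell_1$-ball. It is smooth, has compact support, and takes values in $\ball^d$. By \eqref{eq:global}, $Qu\le3\,Q(u+v)$ for $\|v\|_1\le1$. Jensen's inequality gives $\err(Q,q)\le21\sigma\le\delta$. Since $Q$ approximates both queries, $\|q-q_1\|_2\le\sqrt{21\sigma}+\sqrt{7\sigma}\le8\sqrt\sigma$ everywhere.

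If $\err(Q',q)>1$, there is nothing to prove. Otherwise, the triangle inequality gives
\[
\err(Q',q_1)\le\err(Q',q)+16\sqrt\sigma+64\sigma,
\]
and \eqref{eq:lower} yields $\err(Q',q)\ge1-L/2-\delta$.
\end{proof}

The lower bound matches Proposition~\ref{prop:upper} over the whole range of levels.

\begin{corollary}\label{cor:exact}
Under the $\ell_1$-norm, for all $\epsilon,\alpha>0$ and $1\le L\le2$,
\[
1-\frac L2\ \le\ \sup_{n,\,d,\ q:\reals^n\to\ball^d}\big[\mathcal E_{\Lip}(q,L\epsilon)-\mathcal E_\alpha(q,\epsilon)\big]\ \le\ 1-\frac L2+4\alpha\epsilon .
\]
\end{corollary}

\begin{proof}
For the lower bound, let $\delta\to0$ in Theorem~\ref{thm:l1}. For the upper bound with $L<2$, Proposition~\ref{prop:upper}(b) with $y_0=0$ gives $\err(Q',q)\le\err(Q,q)+1-\frac L2e^{-4\tau}$. The case $L=2$ follows by monotonicity in $L$.
\end{proof}

The construction also applies to binary databases. Say that a mechanism on $\{0,1\}^n$ is \emph{$\tau$-private for groups of size $K$} if $Qw\le e^\tau Qw'$ whenever $w,w'$ differ in at most $K$ entries. Every $(\tau/K)$-differentially private mechanism has this property \cite{dworkroth}. Conversely, the proof of Proposition~\ref{prop:upper} applies unchanged to the cube. It turns any such mechanism into a $(2\tau/K)$-differentially private one, changing probabilities by a factor of at most $e^{2\tau}$. This doubling cannot be avoided.

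\begin{corollary}\label{cor:group}
For all $\tau,\delta>0$ and all sufficiently large $K$, there are $n,d$ and a query $\{0,1\}^n\to\ball^d$ with the following properties. Some mechanism that is $\tau$-private for groups of size $K$ has worst-case mean-squared error at most $\delta$. For $0\le L\le2$, every $(L\tau/K)$-differentially private mechanism has worst-case mean-squared error at least $1-L/2-\delta$.
\end{corollary}

\begin{proof}
For large $K$, the value $\eta=\tau/K$ satisfies \eqref{eq:eta}. Restrict $w\mapsto q_1(\eta w)$ and $w\mapsto Q(\eta w)$ to the cube. The proof of \eqref{eq:lower} uses privacy only along edges of $\Gamma$, and these are edges of the cube.
\end{proof}

\begin{remark}
Proposition 4 of \cite{khp} states the Lipschitz privacy of the exponential mechanism without a factor two. This is valid when the normalizing constant does not depend on the input, as for the additive mechanisms studied there. By Lemma~\ref{lem:envelope} and Theorem~\ref{thm:l1}, it is not enough for the constant to be uniformly close to one, even if one may switch to any other mechanism of comparable accuracy.
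\end{remark}

\subsection{General Queries under the $\ell_2$-norm}

We state the Euclidean result for any norm that is comparable to a Euclidean one. The $\ell_2$-norm is the case $D=1$.

\begin{theorem}\label{thm:l2}
Suppose that $\|u\|\le|u|\le D\|u\|$ for a Euclidean norm $|\cdot|$ on $\reals^n$. Let $J\ge16$ be an integer, and let $Q$ be $\epsilon$-private at radius $\alpha$ for $\|\cdot\|$, with $\tau=\alpha\epsilon\le J^{-2J}$. Then there is a mechanism $Q'$ that is $(1+13D/\sqrt J)\,\epsilon$-Lipschitz private for $\|\cdot\|$ and satisfies
\[
e^{-4\sqrt\tau}\,Qu\le Q'u\le e^{4\sqrt\tau}\,Qu\qquad\text{for all }u .
\]
\end{theorem}

Taking $J$ as large as possible, we obtain under the $\ell_2$-norm, as $\tau\to0$,
\[
\mathcal E_{\Lip}(q,L\epsilon)\le e^{4\sqrt\tau}\,\mathcal E_\alpha(q,\epsilon)
\qquad\text{with}\qquad
L=1+O\bigg(\sqrt{\frac{\ln\ln(1/\tau)}{\ln(1/\tau)}}\bigg),
\]
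uniformly over all queries and dimensions.

The aim of the proof is to make the normalizing constant have a small gradient. Smoothing at one scale $t$ does not guarantee this, because it may itself perturb the constant by an amount of order $t$. We therefore average $J$ smoothings at separated scales. Each is adjusted so that the gradient it contributes is nearly orthogonal to the sum of the earlier ones, as in Blackwell's approachability argument \cite{blackwell}.

\begin{proof}
Gradients and the notation $\Lip$ refer to $|\cdot|$. Take $h$ and $\nu$ from Lemma~\ref{lem:envelope}. The function $h$ is $1$-Lipschitz in $u$ for both norms.

\emph{Smoothing at one scale.} For each $y$, which we suppress, form the Lasry--Lions regularization \cite{lasrylions}:
\[
\underline h(z)=\inf_v\Big\{h(z+v)+\frac{|v|^2}{4t}\Big\},
\qquad
h^t(u)=\sup_v\Big\{\underline h(u+v)-\frac{|v|^2}{2t}\Big\}.
\]
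Both operations preserve Lipschitz constants for every norm. They preserve measurability in $y$, since $v$ may be restricted to $\mathbb Q^n$. We have $h-t\le\underline h\le h$ and $\underline h\le h^t\le\underline h+t/2$, so $|h^t-h|\le t$.

The function $h^t(u)+|u|^2/(2t)$ is a supremum of affine functions and is convex. Similarly, $\underline h(z)-|z|^2/(4t)$ is concave. Therefore
\[
h^t(u)-\frac{|u|^2}{2t}=\sup_z\Big\{\underline h(z)-\frac{|z|^2}{4t}-\frac{|z-2u|^2}{4t}\Big\}
\]
is concave, being a partial supremum of a jointly concave function. It follows that $h^t$ is differentiable and $\Lip(\nabla h^t)\le1/t$.

Let $Z^t(u)=\int e^{h^t(u,y)}d\nu(y)$. If $\tau\le t\le1/4$, then $e^{-2t}\le Z^t\le e^{2t}\le2$. Differentiating under the integral, and using $|\nabla h^t|\le1$, we get
\begin{equation}\label{eq:Zt}
|Z^t(u)-Z^t(u')|\le5t,\qquad|\nabla Z^t|\le2,\qquad\Lip(\nabla Z^t)\le2\Big(1+\frac1t\Big)\le\frac3t .
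\end{equation}

\emph{Balancing the scales.} Put $t_i=\tau J^{J-i}$ for $1\le i\le J$, so that $\tau\le t_i\le\sqrt\tau/J$. Define vector fields on $\reals^n$ by $w_0=0$ and
\[
\zeta_i(u)=\int_0^1\nabla Z^{t_i}\big(u+s\,t_i\,w_{i-1}(u)\big)\,ds,\qquad w_i=w_{i-1}+\zeta_i .
\]
By the fundamental theorem of calculus and \eqref{eq:Zt},
\[
\langle\zeta_i(u),w_{i-1}(u)\rangle=\frac{Z^{t_i}\big(u+t_iw_{i-1}(u)\big)-Z^{t_i}(u)}{t_i}\le5 .
\]
Since $|\zeta_i|\le2$, it follows that
\begin{equation}\label{eq:w}
|w_i|^2\le14\,i .
\end{equation}
We also have $t_i\Lip(w_i)\le4$, by induction. Indeed, the bound for $i-1$ (or $w_0=0$, if $i=1$) gives
\begin{equation}\label{eq:lipw}
t_i\Lip(w_{i-1})\le4/J,
\end{equation}
and then $t_i\Lip(w_i)\le4/J+3(1+4/J)\le4$.

\emph{The mechanism.} Define
\[
\Psi(u,y)=\frac1J\sum_{i=1}^J\int_0^1\exp h^{t_i}\big(u+s\,t_i\,w_{i-1}(u),\,y\big)\,ds,
\qquad
Z(u)=\int\Psi(u,y)\,d\nu(y),
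\]
and let $Q'u$ have density $\Psi(u,\cdot)/Z(u)$ with respect to $\nu$. By \eqref{eq:w},
\[
|\ln\Psi-h|\le t_1\big(1+\sqrt{14J}\big)\le\sqrt\tau .
\]
Lemma~\ref{lem:envelope} now gives $|\ln Z|\le2\sqrt\tau$ and the stated comparison of $Q'$ with $Q$.

By \eqref{eq:lipw}, each map $u\mapsto u+st_iw_{i-1}(u)$ is $(1+4D/J)$-Lipschitz for $\|\cdot\|$. Hence $\Psi(\cdot,y)$ is $(1+4D/J)$-log-Lipschitz. It remains to control
\[
Z(u)=\frac1J\sum_{i=1}^J\int_0^1Z^{t_i}\big(u+s\,t_i\,w_{i-1}(u)\big)\,ds .
\]
This function is Lipschitz. By Rademacher's theorem, all the $w_i$ are differentiable at almost every point. At such a point, the chain rule with \eqref{eq:Zt} and \eqref{eq:lipw} gives $|\nabla Z-w_J/J|\le8/J$. By \eqref{eq:w},
\[
|\nabla Z|\le\sqrt{14/J}+8/J\le6/\sqrt J .
\]
Since $Z\ge1/2$, the function $Z$ is $(12D/\sqrt J)$-log-Lipschitz for $\|\cdot\|$. Finally, $4D/J+12D/\sqrt J\le13D/\sqrt J$.
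\end{proof}

\subsection{Several Users with Vector-Valued Data}

Suppose that each of $n$ users holds a vector $u_i\in\reals^m$. The composite norm of \cite{khp} is $\|u\|=\sum_{i=1}^n\|u_i\|_2$. For this norm, the factor two is caused by the number of users, and the dimension of their data plays no role.

\begin{corollary}
Under the composite norm, Theorem~\ref{thm:l2} applies with $D=\sqrt n$ for every $m$. For every fixed $m$, the bounds of Corollary~\ref{cor:exact} hold when the supremum is taken over all $n$, $d$ and $q:\reals^{nm}\to\ball^d$.
\end{corollary}

\begin{proof}
For the first claim, take $|u|=\sqrt n\,\|u\|_2$. For the second, the upper bound holds for every norm. For the lower bound, apply the query and the mechanism of Theorem~\ref{thm:l1} to the vector of first coordinates of the users. This map into $\ell_1^n$ is $1$-Lipschitz, so the mechanism stays private at radius $\alpha$. It is an isometry on the subspace where the other coordinates vanish, so the lower bound follows by restricting any competing mechanism to that subspace.
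\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined how far optimal Lipschitz private mechanisms can be improved by passing to ordinary differential privacy at a small radius. Under the $\ell_2$-norm, the gain is asymptotically no more than that of a negligible increase of $\epsilon$. Under the $\ell_1$-norm, it can be worth a doubling of $\epsilon$, and for smaller increases the largest loss in mean-squared error tends to $1-L/2$. An optimality theorem for Lipschitz privacy under the $\ell_1$-norm therefore need not transfer to differential privacy, even approximately.

The separating query is nonlinear, so our results do not affect the theorems of \cite{khp} on the identity query. The construction uses a very large number of users, for which we give no explicit bound. Theorem~\ref{thm:l2} is an asymptotic statement: it improves on the factor two only for extremely small $\tau$, and we do not know whether its logarithmic rate is necessary. We also leave open whether a separation holds for real-valued queries, or under the $\ell_p$-norms with $1<p<\infty$ and $p\ne2$.

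\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:graph}}

\emph{Parameters.} Let
\[
H=\Big\lceil\frac{\ln(1/\sigma)}{\sigma^2\eta}\Big\rceil,\qquad T=\eta H,\qquad\Lambda=\big\lceil e^{(2-12\sigma)T}\big\rceil .
\]
Then
\begin{equation}\label{eq:parameters}
e^{-\sigma^2T}\le\sigma,\qquad\Lambda e^{-(2-11\sigma)T}\le2e^{-\sigma T}\le\sigma,\qquad\ln(\sigma\Lambda)\ge(2-13\sigma)T .
\end{equation}
For an integer $N\ge2$, to be chosen large, put $k=N\lceil H/\sigma\rceil$ and
\[
n_0=\Lambda k,\qquad n_1=\dots=n_{H-1}=N,\qquad n_H=k,\qquad d=n_0+\dots+n_H .
\]

\emph{The graph.} Let $A$ consist of the vectors $x\in\{0,\dots,H\}^d$ that have exactly $n_i$ entries equal to $i$, for each $i$. With $e_j$ denoting a coordinate vector, let
\[
B_i=\{x+e_j:\ x\in A,\ x_j=i\},\qquad0\le i<H .
\]
The graph $G$ has vertex set $A\cup B_0\cup\dots\cup B_{H-1}$. Its edges are the pairs $\{x,x+e_j\}$ with $x\in A$ and $x_j<H$. The neighbors of $x'\in B_i$ are exactly the vectors $x'-e_j$ with $x'_j=i+1$.

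Permutations of coordinates act on $G$ by automorphisms. Starting at $x\in A$, two steps can swap any two entries with consecutive values. The corresponding transpositions therefore preserve the component of $x$. They generate all permutations, because every value $0,\dots,H$ occurs in $x$. Hence the component contains $A$, and $G$ is connected.

\emph{The query and the mechanism.} Define
\[
q_0(x)_j=\frac{\mathbf 1\{x_j=H\}}{\sqrt{k+1}} .
\]
At most $k+1$ entries of a vertex equal $H$, so $q_0(x)\in\ball^d$. Put $a=2-9\sigma$. Let $V_1,\dots,V_d$ be independent, with density proportional to the function that equals $e^{-av}$ for $v\ge0$ and $e^{\sigma v}$ for $v\le0$. The mechanism $Q_0$ forms the vector with entries
\[
\frac{\mathbf 1\{\eta x_j+V_j>(1-\sigma)T\}}{\sqrt{k+1}}
\]
and projects it onto $\ball^d$. The projection does not increase the error. Every pattern of indicators has positive probability at every vertex, so the support is finite and does not depend on $x$.

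\emph{Proof of (i).} An entry equal to $H$ is misclassified with probability at most $e^{-\sigma^2T}$. An entry equal to $0$ is misclassified with probability at most $e^{-a(1-\sigma)T}\le e^{-(2-11\sigma)T}$, and there are at most $\Lambda k$ such entries. There are at most $HN\le\sigma k$ other entries. By \eqref{eq:parameters}, each of these three classes contributes at most $\sigma$ to the mean-squared error.

\emph{Proof of (ii).} The log-density of $V_j$ has slopes in $[-a,\sigma]$. Adding one to an entry of $x$ therefore multiplies the density of $\eta x+V$ by at most $e^{a\eta}$, and subtracting one multiplies it by at most $e^{\sigma\eta}$. Additions and subtractions alternate along a walk, so a walk of length $\ell$ has at most $(\ell+1)/2$ of each. Since $(a+\sigma)/2=1-4\sigma$, part (ii) follows by post-processing.

\emph{Proof of (iii).} We show that (iii) holds for all large $N$. Otherwise, along a sequence $N\to\infty$, there are levels $L_N\to L\in[0,2]$ and mechanisms $P_N$ that violate it. The numbers $\sigma,\eta,H,\Lambda$ stay fixed along this sequence.

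Write responses as $y/\sqrt{k+1}$. Clipping each $y_j$ to $[0,1]$ preserves privacy and does not increase the error, so assume $y\in[0,1]^d$. For a vertex $x$, define $t(x,y)\in[0,1]^{H+1}$ by
\[
t_i(x,y)=\text{the average of }y_j^2\text{ over }\{j:x_j=i\}.
\]
For adjacent $x,x'$, we have $\|t(x,y)-t(x',y)\|_\infty\le1/N$. Consider the law of $t(x,Y)$ when $Y\sim P_Nx$ and $x$ is uniform on $A$, and likewise when $x$ is uniform on $B_i$. After passing to a subsequence, these laws converge weakly to probability measures $\mu$ and $\mu_i$ on $[0,1]^{H+1}$.

Fix $i$. Choose an edge $(x,x')=(x,x+e_j)$ uniformly among the edges between $A$ and $B_i$. Its endpoints are uniform on $A$ and on $B_i$. Draw $Y\sim P_Nx$ and $Y'\sim P_Nx'$. For every continuous $\phi\ge0$ on $[0,1]^{H+1}$, privacy along the edge and uniform continuity give
\[
\expe\big[\phi(t(x',Y'))\,(Y'_j)^2\big]
\le e^{L_N\eta}\,\expe\big[\phi(t(x',Y))\,Y_j^2\big]
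=e^{L_N\eta}\,\expe\big[\phi(t(x,Y))\,Y_j^2\big]+o(1).
\]
Given $(x,Y)$, the index $j$ is uniform among the entries of $x$ equal to $i$. Given $(x',Y')$, it is uniform among the entries of $x'$ equal to $i+1$. With $b=L\eta$, we obtain in the limit
\begin{equation}\label{eq:shift}
\int\phi(t)\,t_{i+1}\,d\mu_i(t)\le e^b\int\phi(t)\,t_i\,d\mu(t).
\end{equation}
The same comparison without the squared factors, made in both directions, gives $e^{-b}\mu\le\mu_i\le e^b\mu$. The density $g_i=d\mu_i/d\mu$ therefore exists, and with \eqref{eq:shift} it satisfies
\[
e^{-b}\le g_i\le e^b,\qquad g_i\,t_{i+1}\le e^b\,t_i\quad\mu\text{-almost everywhere},\qquad\int g_i\,d\mu=1 .
\]
Chaining these inequalities over $i$, we get, $\mu$-almost everywhere,
\[
t_H\le e^Xt_0,\qquad\text{where}\quad X=\sum_{i=0}^{H-1}(b-\ln g_i)\ge0 .
\]

Each term of $X$ can be as large as $2b$, but its mean is only about $b$. This is the source of the factor two. Indeed, since $b\le2\sigma$,
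\[
-\int\ln g_i\,d\mu\le\int(g_i^{-1}-1)\,d\mu=\int(g_i+g_i^{-1}-2)\,d\mu\le2\cosh b-2\le2b^2 .
\]
Thus $\int X\,d\mu\le H(b+2b^2)\le LT(1+4\sigma)$. By Markov's inequality and \eqref{eq:parameters},
\begin{equation}\label{eq:markov}
\mu\{t_H>\sigma\Lambda t_0\}\le\mu\{X>\ln(\sigma\Lambda)\}\le\frac{L(1+4\sigma)}{2-13\sigma}\le\frac L2+12\sigma .
\end{equation}

Finally, let $x\in A$. Keeping only the entries with $x_j\in\{0,H\}$, and using the triangle inequality on those with $x_j=H$, we see that the squared error of a response is at least
\[
\frac k{k+1}\,c\big(t(x,y)\big),\qquad c(t)=\big(1-\sqrt{t_H}\big)^2+\Lambda t_0 .
\]
The function $c$ is continuous and the $P_N$ violate (iii), so $\int c\,d\mu\le1-L/2-14\sigma$. On the other hand, wherever $t_H\le\sigma\Lambda t_0$,
\[
c(t)\ge\min_{s\in\reals}\Big\{(1-s)^2+\frac{s^2}\sigma\Big\}=\frac1{1+\sigma}\ge1-\sigma .
\]
By \eqref{eq:markov}, $\int c\,d\mu\ge1-L/2-13\sigma$. This is a contradiction. \qed

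\subsection{Proof of Lemma~\ref{lem:cover}}

Here $\|\cdot\|$ is the $\ell_1$-norm. Fix an integer $\gamma>20R/\sigma$.

\emph{The cover.} We recall the construction of \cite{ags,ostrovskii} and verify what we need. Let $F$ be a finite connected graph with edge set $E$ and a base vertex $v_0$. For $z\in\mathbb F_2^E$, viewed as a set of edges, let $\partial z$ be the formal sum over $\mathbb F_2$ of its vertices of odd degree. The vertices of $\widehat F$ are those $z$ for which $\partial z=v_0+v$ for some vertex $v$. This vertex is unique, and we call it $p(z)$. Join $z$ to $z+e$ for every edge $e$ incident to $p(z)$. Then $p(z+e)$ is the other end of $e$, so $p:\widehat F\to F$ is a covering.

A cycle of $\widehat F$ projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of such a walk contain a cycle of $F$. So the girth of $\widehat F$ is at least twice that of $F$. Start from $G$ and iterate, keeping one connected component each time. This gives a finite connected cover $F$ of $G$ with girth at least $\gamma$. Put $\Gamma=\widehat F\subseteq\{0,1\}^E$ and $n=|E|$, and let $\pi:\Gamma\to G$ be the composite covering. For $\ell<\gamma$, we have two properties.
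\begin{enumerate}
\item[(A)] The ends of a non-backtracking walk of length $\ell$ in $\Gamma$ are at distance $\ell$. Indeed, the walk projects to a path of $F$, so it changes $\ell$ distinct coordinates.
\item[(B)] Vertices $z,z'\in\Gamma$ with $\|z-z'\|=\ell$ are joined by a path of length $\ell$. Indeed, the edge set $z+z'$ is a forest with $\partial(z+z')=p(z)+p(z')$. If it is nonempty, it has at most two leaves, so it is a path from $p(z)$ to $p(z')$. The lift of this path that starts at $z$ ends at $z'$.
\end{enumerate}

\emph{The retraction.} For $w\in\mathcal N$ and $v\in\Gamma$, put
\[
\Phi_w(v)=\max_{z\in\Gamma}\big\{\|v-z\|-(1+\sigma)\|w-z\|\big\}.
\]
Let $r(w)$ be the first minimizer of $\Phi_w$ in a fixed ordering of $\Gamma$. This is a Borel map. By the triangle inequality,
\begin{equation}\label{eq:term}
\|v-z\|-(1+\sigma)\|w-z\|\le\|v-w\|-\sigma\|w-z\| .
\end{equation}
Let $z_0$ be a vertex nearest to $w$, at distance $\rho\le R$. Then $\Phi_w(z_0)\le\rho$ by \eqref{eq:term}, while
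\begin{equation}\label{eq:below}
\Phi_w(v)\ge\|v-z_0\|-2\rho\qquad\text{for all }v\in\Gamma .
\end{equation}
Hence $\|r(w)-z_0\|\le3\rho$ and $\|r(w)-w\|\le4\rho$. In particular, $r$ fixes $\Gamma$.

Now let $w,w'\in\mathcal N$ with $\|w-w'\|\le R$. Then $\ell=\|r(w)-r(w')\|\le9R$. By (B), there is a path $v_0,\dots,v_\ell$ from $r(w)$ to $r(w')$. We may assume $\ell\ge1$.

Let $z$ attain the maximum in $\Phi_w(v_1)$. By \eqref{eq:term} and \eqref{eq:below},
\[
-2R\le\Phi_w(v_1)\le4R+1-\sigma\|w-z\| .
\]
So $\|w-z\|\le7R/\sigma$, and $\|z-v_0\|+\ell\le20R/\sigma<\gamma$. Since $v_0$ minimizes $\Phi_w$, we have $\Phi_w(v_1)\ge\Phi_w(v_0)$, which forces $\|v_1-z\|\ge\|v_0-z\|$. The path from $z$ to $v_0$ given by (B) therefore does not arrive through $v_1$. Continuing it along $v_0,\dots,v_\ell$ gives a non-backtracking walk of length less than $\gamma$. By (A), $\|v_\ell-z\|=\|v_1-z\|+\ell-1$, and so
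\[
\Phi_w(v_\ell)\ge\Phi_w(v_1)+\ell-1\ge\Phi_w(v_0)+\ell-1 .
\]
Exchanging the roles of $w$ and $w'$ gives $\Phi_{w'}(v_0)\ge\Phi_{w'}(v_\ell)+\ell-1$. Add the two inequalities, and use that $|\Phi_w-\Phi_{w'}|\le(1+\sigma)\|w-w'\|$ at every vertex. This yields $\ell\le(1+\sigma)\|w-w'\|+1$. \qed

\end{document}
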